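\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{framed}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}_+^n(\mathbb{R})}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}

\title{How Many Constant Local Rules Does\\ a Global Linear Computation Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected network with time-varying edge weights can compute a linear transformation of its initial state precisely when the transformation has positive determinant. This paper studies how often the weights have to change. We consider any strongly connected directed graph with $n$ nodes, a self-loop at every node, and $m$ edges, loops included. With no restriction on the size of the weights, every transformation of positive determinant is computed exactly by at most $270\,n^2/m$ consecutive constant rules, while almost every such transformation needs at least $n^2/m$. If the maximum degree is $o(n)$, then $(1+o(1))\,n^2/m$ rules suffice, so the lower bound is asymptotically exact. Paths, grids, and networks with bottlenecks serve as examples.
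\end{abstract}

\section{Introduction}
In a multi-agent system, each agent sees only its neighbors, whereas the task of the system usually involves the data of all agents. A basic model of this situation gives node $i$ a scalar state $x_i$ and lets the stacked state evolve according to
\begin{equation}
\dot x(t)=W(t)x(t),\qquad x(t_0)=\xi\in\R^n,
\label{eq:dyn}
\end{equation}
where $W_{ij}(t)$ may be nonzero only if $(i,j)$ is an edge of the network. The network computes the matrix $T$ if $x(t_f)=T\xi$ for every $\xi$. Costello and Egerstedt \cite{CE} proved that a connected, undirected network with self-loops can compute $T$ if and only if $\det T>0$.

That criterion does not distinguish a path from a complete graph, and it puts no limit on the complexity of the schedule $W(\cdot)$ that the agents must store. We therefore ask: {\it If the weights are piecewise constant, how many constant stages are needed? Which features of the network determine this number?} A stage has one parameter for each of the $m$ edges and $T$ has $n^2$ entries, so $n^2/m$ is a lower bound. We show that, on every strongly connected graph with all self-loops, this bound is attained up to an absolute constant. In particular, diameter and bottlenecks do not affect the order of the answer. The constant becomes $2+o(1)$ when $m=o(n^2)$, and $1+o(1)$ when the maximum degree is $o(n)$. These upper bounds give exact computation of every $T$ with positive determinant, using real weights of unrestricted size.

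The qualitative side of the problem is well understood. The criterion of \cite{CE} extends to strongly connected directed graphs with at least one self-loop; see \cite{TBG,Wang} and the recent work \cite{BBLZ}. These results rest on Lie bracket calculations and do not count stages. Counting factors is the subject of uniform finite generation of Lie groups, e.g., \cite{Leite} for rotations, but there each factor comes from one of a fixed list of one-parameter subgroups. In optics, \cite{YP} approximates unitary matrices by products of exponentials of tridiagonal Hamiltonians.

The closest quantitative result that we know of is due to Kar, P\"uschel, and Moura \cite{KPM}, and it concerns discrete time. It states that almost every complex matrix is computable in $n$ iterations if the graph has all self-loops and a Hamiltonian cycle. They raise the questions of weakening the Hamiltonian assumption and of using fewer iterations on suitable graphs. We address the corresponding questions for the continuous-time model of \cite{CE}. Our bound has no discrete-time analogue, since there a dense $T$ needs at least as many iterations as the diameter of the graph.

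Several known ideas enter the proof. We linearize along trajectories that return to their starting point, as in Coron's return method \cite{Coron}. We obtain general position from monodromy, as in the uniform position principle \cite{Harris}, and we bound the dimension of a sum of subspaces by degenerating to coordinate subspaces, in the spirit of \cite{Draisma}. Other borrowed ingredients are credited where they appear.

Section \ref{sec:prob} states the problem. Section \ref{sec:main} contains the lower bound, the main theorem, and its proof. Section \ref{sec:ex} applies the theorem to particular networks and shows that the self-loops cannot be dropped.

\section{Problem Definition}
\label{sec:prob}
Let $G=(V,E)$ be a directed graph on $V=\{1,\dots,n\}$, where $(i,j)\in E$ means that node $i$ can read the state of node $j$. Unless stated otherwise, {\it $G$ is strongly connected and $(i,i)\in E$ for every $i$.} We put $m=|E|$, so that a self-loop counts once and an undirected link counts twice. The graphs in \cite{CE} are those for which $E$ is symmetric.

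A {\it pattern} is a set $H\subset V\times V$, and its {\it width} is the largest number of its elements in one row. The width of $E$ is the maximum in-degree, loop included, and is denoted by $\Delta$. We write $\R^H$ for the space of real $n\times n$ matrices that vanish outside $H$, and $X|_H\in\R^H$ for the matrix that agrees with $X$ on $H$. The submatrix of $X$ with rows $\alpha$ and columns $\beta$ is $X_{\alpha,\beta}$. The admissible weight matrices form the space $\cS=\R^E$, called $\mathrm{sparse}(G)$ in \cite{CE}.

Divide $[t_0,t_f]$ into $k$ intervals, called {\it stages}, and let $W(t)\in\cS$ be constant on each. The lengths of the intervals can be absorbed into the weights, so the matrices computed by Equation \ref{eq:dyn} are the elements of
\begin{equation}
\cP_k=\{e^{A_1}e^{A_2}\cdots e^{A_k}: A_1,\dots,A_k\in\cS\}.
\end{equation}
Clearly $\cP_k\subset\cP_{k+1}\subset\GL$, where $\GL$ is the group of real $n\times n$ matrices with positive determinant. Conjugation by a diagonal matrix preserves $\cS$, and hence
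\begin{equation}
D\cP_kD^{-1}=\cP_k
\label{eq:conj}
\end{equation}
for every invertible diagonal $D$.

\medskip
\noindent
{\bf Problem 1 [Local Computation in Few Stages]}

\noindent
{\it Given $G$, determine the least number $k=\kappa(G)$ for which $\cP_k=\GL$.}

\medskip
Since $\GL$ is not compact, even the finiteness of $\kappa(G)$ is not a formal consequence of controllability.

\section{On the Existence of Solutions with Few Stages}
\label{sec:main}
We begin with the necessary condition. The set $\cP_k$ is the image of a space of dimension $km$ under a smooth map, so it has Lebesgue measure zero in $\R^{n\times n}$ when $km<n^2$. This proves the following.

\begin{lem}
\label{lem:lower}
Almost every $T\in\GL$ requires at least $n^2/m$ stages. In particular, $\kappa(G)\ge n^2/m$.
\end{lem}

The main result provides matching upper bounds.

\begin{framed}
\begin{thm}
\label{thm:main}
Let $G$ be strongly connected, with a self-loop at every node.

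(a) A real matrix is computable in at most $270\,n^2/m$ stages if and only if its determinant is positive. Thus
$$
\frac{n^2}{m}\le\kappa(G)\le 270\,\frac{n^2}{m}.
$$

(b) If $\Delta\le n/27$, then
$$
\kappa(G)\le\Big(1+95\Big(\frac{\Delta}{n}\Big)^{1/3}\Big)\frac{n^2}{m}.
$$

(c) If $m\le n^2/729$, then
$$
\kappa(G)\le2\Big(1+95\Big(\frac{m}{n^2}\Big)^{1/6}\Big)\frac{n^2}{m}.
$$
\end{thm}
\end{framed}

The proof is built on shears. For $B\subset V$, with complement $B^c$, a {\it $B$-shear} is a matrix $I+Z$ with $Z\in\R^{B^c\times B}$. Its inverse is the $B$-shear $I-Z$. Lemmas \ref{lem:eig}--\ref{lem:shear} show that a shear with $|B|=s$ can be approximated in about $ns/m$ stages when the degrees are small compared with $s$. Lemma \ref{lem:factor} writes the target as a product of about $n/s$ shears. A fixed point argument then removes the approximation error.

Call a square matrix {\it totally nonsingular} if all its minors, of all sizes, are nonzero. This property passes to square submatrices, to row and column permutations, and, by Jacobi's complementary minor formula, to the inverse. Strong connectivity enters the proof of the upper bounds through the next lemma.

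\begin{lem}
\label{lem:eig}
For every nonempty open set $O\subset\R^n$, there is a matrix $A=U\diag(\lambda)U^{-1}\in\cS$ such that $\lambda\in O$, the numbers $\lambda_1,\dots,\lambda_n$ are linearly independent over $\mathbb{Q}$, and $U$ is real and totally nonsingular.
\end{lem}

\begin{proof}
Let $\Omega$ be the set of complex matrices that vanish outside $E$ and have $n$ distinct eigenvalues. It is the complement of the zero set of a nonzero polynomial in a complex vector space, so it is connected. The pairs $(A,\lambda)$, with $A\in\Omega$ and $\lambda$ an ordering of its eigenvalues, form a complex manifold $\tilde\Omega$ that covers $\Omega$. We claim that $\tilde\Omega$ is connected.

For a permutation $\pi$, let $\mathcal{D}_\pi\subset\tilde\Omega$ consist of the pairs $(\diag(z),\lambda)$ with $\lambda_a=z_{\pi(a)}$ for all $a$. Each $\mathcal{D}_\pi$ is connected, and by path lifting every component of $\tilde\Omega$ contains one of them. The transpositions $(i\,j)$ with $(i,j)\in E$, $i\ne j$, generate the symmetric group. It therefore suffices to find, for each such edge, a closed path in $\Omega$ that starts at some $\diag(z)$, exchanges the eigenvalues $z_i$ and $z_j$, and returns the others to their places.

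Take a simple directed cycle $C$ through $(i,j)$. Fix distinct nonzero reals $z_v$ for $v\ne i,j$, and let $z_i=-\delta$, $z_j=\delta$, with $\delta>0$ small. Starting from $\diag(z)$, raise the weights of the edges of $C$ other than $(i,j)$ to $1$. The spectrum does not move. If $(i,j)$ is now given the weight $c$, the eigenvalues are the $z_v$ with $v\notin C$ and the solutions of
$$
\chi(x)=c,\qquad \chi(x)=\prod_{v\in C}(x-z_v).
$$
As $\chi$ has simple real roots, it has exactly one critical point $x_*\in(-\delta,\delta)$, and $\chi''(x_*)\neq0$. The value $c_*=\chi(x_*)$ is nonzero and tends to $0$ with $\delta$. Fix disjoint discs about $0$ and about the $z_v$, $v\ne i,j$. For small $\delta$ and $|c|\le2|c_*|$, the first disc contains two eigenvalues and each other disc contains one. As $c$ moves along the real segment from $0$ towards $c_*$, the two eigenvalues in the first disc approach $x_*$ from opposite sides. One turn of $c$ around a small circle centered at $c_*$ exchanges them. Retracing the path to $\diag(z)$ proves the claim.

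For $\alpha,\beta\subset V$ of equal size, let $\Pi_\beta$ be the spectral projector of $A$ for the eigenvalues $\lambda_b$, $b\in\beta$, and put $\psi_{\alpha\beta}=\det(\Pi_\beta)_{\alpha,\alpha}$. This function is holomorphic on $\tilde\Omega$, and it equals $1$ on $\mathcal{D}_\pi$ if $\pi(\beta)=\alpha$. By connectedness, it vanishes on no nonempty open subset of $\tilde\Omega$. If $A=U\diag(\lambda)U^{-1}$, then
\begin{equation}
\psi_{\alpha\beta}=\det U_{\alpha,\beta}\,\det(U^{-1})_{\beta,\alpha}.
\label{eq:psi}
\end{equation}

Now choose $z\in O$ with distinct entries. On a small ball in $\cS$ about $\diag(z)$, the eigenvalues form a real-analytic vector $\lambda(A)\in O$ close to $z$. No $\psi_{\alpha\beta}$ vanishes identically on this real ball, since it would then vanish on a complex neighborhood of the center. No nontrivial rational combination of the $\lambda_a(A)$ vanishes identically either, as is seen from diagonal $A$. The zero sets of these countably many analytic functions are null. Take $A$ outside their union, choose real eigenvectors, and apply Equation \ref{eq:psi}.
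\end{proof}

From here until the end of the proof of Theorem \ref{thm:param}, we fix a pattern $H\subset E$ with $h\ge1$ elements and width at most $d$, where $d$ is an integer. Its row sizes, in decreasing order, are
$$
d\ge f_1\ge f_2\ge\dots\ge f_n\ge0.
$$
The next lemma shows that, after a totally nonsingular change of basis, the entries on $H$ control a staircase with these row sizes. Its proof resembles the successive decoding of generalized concatenated codes \cite{BZ}.

\begin{lem}
\label{lem:stair}
Let $P,Q\in\R^{n\times n}$ be totally nonsingular, let $c_1,\dots,c_{f_1}\in V$ be distinct, and put
$$
H'=\{(a,c_j):a\in V,\ 1\le j\le f_a\}.
$$
Then $X\mapsto(PXQ)|_{H'}$ is a bijection from $\R^H$ to $\R^{H'}$.
\end{lem}

\begin{proof}
After permuting the rows of $X$ and the columns of $P$ and $Q$, we may assume that row $a$ of $H$ has size $f_a$ and that $c_j=j$. The two spaces have the same dimension, so we prove injectivity. Suppose that $(PXQ)|_{H'}=0$, and put $Z=XQ$. If the first $f_a$ entries in row $a$ of $Z$ vanish, then row $a$ of $X$, and hence of $Z$, vanishes, because every $f_a\times f_a$ submatrix of $Q$ is invertible. It is thus enough to show that the first $f_1$ columns of $Z$ vanish.

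Let $j\le f_1$, assume that the first $j-1$ columns vanish, and let $r$ be the number of indices $a$ with $f_a\ge j$. By the preceding remark, the rows $a>r$ of $Z$ vanish. Column $j$ of $Z$ is therefore supported on the first $r$ positions, while column $j$ of $PZ$ vanishes on those positions. The leading $r\times r$ submatrix of $P$ is invertible, so column $j$ of $Z$ is zero.
\end{proof}

Call a subspace of $\R^{n\times n}$ {\it $k$-attainable} if it is the image of the derivative $\Phi'(0)$ of a smooth map $\Phi$, defined on a finite-dimensional real vector space, that takes its values in $\cP_k$ and satisfies $\Phi(0)=I$. Multiplying two such maps, with independent arguments, shows that the sum of a $k$-attainable and a $k'$-attainable space is $(k+k')$-attainable. By Equation \ref{eq:conj}, a diagonal conjugate of a $k$-attainable space is $k$-attainable.

We now place $K$ staircases side by side, using only $K+2$ stages.

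\begin{lem}
\label{lem:first}
Let $K\ge1$ and $s$ be integers with $Kd\le s<n$. Put $p=n-s$ and
$$
F=\{(a,p+j):1\le a\le p,\ 1\le j\le Kf_a\}.
$$
There are a totally nonsingular matrix $U$, $(K+2)$-attainable spaces $\cW_\tau$, and linear maps $L_\tau:\R^F\to\cW_\tau$, $\tau\in\R$, such that
$$
\lim_{\tau\to\infty}L_\tau(Z)=UZU^{-1}\quad\text{for all }Z\in\R^F.
$$
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:eig} with $O$ defined by
\begin{align*}
|\lambda_a-(Kf_a+s+1)|&<1/4, & 1\le a\le p,\\
|\lambda_{p+j}-j|&<1/4, & 1\le j\le s.
\end{align*}
Write $\hat X=U^{-1}XU$ and $\omega_{ab}=\lambda_a-\lambda_b$. At the center of $O$, the difference $\omega_{ab}$ is at least $s+1$ on $F$ and at most $s$ off $F$. Consequently,
\begin{equation}
\omega_{ab}>s+\tfrac12\ \text{ on }F,\qquad \omega_{ab}<s+\tfrac12\ \text{ off }F.
\label{eq:gap}
\end{equation}

{\it Step 1.} We show that, for some $t_1,\dots,t_K\in\R$, the map from $(\R^H)^K$ to $\R^F$ given by
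\begin{equation}
(Y_1,\dots,Y_K)\mapsto\Big(\sum_{r=1}^Ke^{t_r\omega_{ab}}(\hat Y_r)_{ab}\Big)_{(a,b)\in F}
\label{eq:sum}
\end{equation}
is onto. Replace $e^{t_r\omega_{ab}}$ by $x_{ra}y_{rb}$, where $x_{ra}$, $a\le p$, and $y_{rb}$, $b>p$, are independent variables. The pattern $F$ is the disjoint union over $r=1,\dots,K$ of
$$
F_r=\{(a,\,p+(j-1)K+r):a\le p,\ 1\le j\le f_a\}.
$$
Set all $x_{ra}=1$, and set $y_{rb}=1$ if $b\equiv p+r\pmod K$ and $y_{rb}=0$ otherwise. The map becomes the direct sum of the maps $Y_r\mapsto\hat Y_r|_{F_r}$, which are onto by Lemma \ref{lem:stair}. Hence one of its minors of size $|F|$ is a nonzero polynomial in the variables.

Substitute $x_{ra}=e^{t_r\lambda_a}$ and $y_{rb}=e^{-t_r\lambda_b}$ in this polynomial. The indices $a$ and $b$ range over disjoint sets and the eigenvalues are rationally independent. Distinct monomials therefore become exponentials of distinct linear forms in $(t_1,\dots,t_K)$, and such exponentials are linearly independent. So the minor is nonzero for some $t_1,\dots,t_K$, which we fix.

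{\it Step 2.} Let $\theta\in\R$, and put $\eta_1=t_1-\theta$ and $\eta_r=t_r-t_{r-1}$ for $r\ge2$. For $X_1,\dots,X_K\in\R^H$, define
$$
\Phi(X)=e^{\theta A}\,e^{\eta_1(A+X_1)}\cdots e^{\eta_K(A+X_K)}\,e^{-t_KA}.
$$
Whatever the signs of the $\eta_r$, we have $\Phi(X)\in\cP_{K+2}$ and $\Phi(0)=I$. The derivative of $X\mapsto e^{\eta(A+X)}$ at $0$ is $X\mapsto\int_0^\eta e^{tA}Xe^{(\eta-t)A}dt$. Taking $X_r=Y_r+\dots+Y_K$, we obtain
$$
\Phi'(0)X=\sum_{r=1}^K\int_{\theta}^{t_r}e^{tA}Y_re^{-tA}\,dt .
$$
For $(a,b)\in F$, the $(a,b)$ entry of $U^{-1}(\Phi'(0)X)U$ is thus
$$
\frac1{\omega_{ab}}\sum_{r=1}^K\big(e^{t_r\omega_{ab}}-e^{\theta\omega_{ab}}\big)(\hat Y_r)_{ab}.
$$
As $\theta\to-\infty$, this converges to the map in Equation \ref{eq:sum}, followed by an invertible scaling of the coordinates. Surjectivity is an open condition. We can therefore fix $\theta$ so that the image $\cW$ of $\Phi'(0)$ is mapped onto $\R^F$ by $M\mapsto\hat M|_F$.

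{\it Step 3.} The space $\cW_\tau=e^{\tau A}\cW e^{-\tau A}$ is $(K+2)$-attainable, since the conjugation is absorbed by the first and last factors of $\Phi$. For $(a,b)\in F$, choose $M^{ab}\in\cW$ such that $\hat M^{ab}|_F$ is the matrix unit $\mathbb{I}_{ab}$, and define
$$
L_\tau(\mathbb{I}_{ab})=e^{-\tau\omega_{ab}}\,e^{\tau A}M^{ab}e^{-\tau A}.
$$
The matrix $U^{-1}L_\tau(\mathbb{I}_{ab})U$ agrees with $\mathbb{I}_{ab}$ on $F$. Its entry at $(i,j)\notin F$ is a constant times $e^{\tau(\omega_{ij}-\omega_{ab})}$, which tends to $0$ by Equation \ref{eq:gap}.
\end{proof}

The rows of a staircase may have very different lengths. Nevertheless, diagonal rescalings of a staircase in general position fill a rectangle with little waste.

\begin{lem}
\label{lem:pack}
Let $P\in\R^{p\times p}$ and $Q\in\R^{s\times s}$ be totally nonsingular. Let $s\ge g_1\ge\dots\ge g_p\ge0$ be integers, and let $\cF$ be the space of $p\times s$ matrices whose row $a$ is supported on the first $g_a$ positions, for each $a$. If the integer $q$ satisfies
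$$
\frac qp\sum_{a=1}^pg_a\ge s+g_1,
$$
then there are invertible diagonal matrices $D_l,D_l'$ with
\begin{equation}
\sum_{l=1}^qD_lP\cF QD_l'=\R^{p\times s}.
\label{eq:fill}
\end{equation}
\end{lem}

\begin{proof}
Take $p$ empty bins. In each of $q$ rounds, add the numbers $g_1,\dots,g_p$ to the bins, one to each, giving larger numbers to less loaded bins. If the difference of two loads lies in $[0,g_1]$ before a round, it changes by an amount in $[-g_1,0]$. So no two loads ever differ by more than $g_1$, and each final load is at least the average minus $g_1$. We obtain permutations $\sigma_1,\dots,\sigma_q$ with
$$
\sum_{l=1}^qg_{\sigma_l(a)}\ge s\quad\text{for every }a.
$$

Let $\mathcal{Q}_g$ be the span of the first $g$ rows of $Q$. For a fixed $a$, consider the condition
\begin{equation}
\sum_{l=1}^q\mathcal{Q}_{g_{\sigma_l(a)}}D_l'=\R^{1\times s}
\label{eq:row}
\end{equation}
on diagonal matrices $D'_l$. Partition $\{1,\dots,s\}$ into sets $J_l$ with $|J_l|\le g_{\sigma_l(a)}$. Since $Q$ is totally nonsingular, Equation \ref{eq:row} holds when $D_l'$ is the coordinate projection onto $J_l$. Being a full rank condition, it then holds outside the zero set of a nonzero polynomial. Hence we can choose invertible $D_l'$ that satisfy it for all $a$ simultaneously. Let $\Sigma_l$ be the permutation matrix for which row $a$ of $\Sigma_lZ$ is row $\sigma_l(a)$ of $Z$. The rows of a matrix in $\cF$ can be chosen independently, so
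\begin{equation}
\sum_{l=1}^q\Sigma_l\cF QD_l'=\R^{p\times s}.
\label{eq:perm}
\end{equation}

The leading principal minors of $\Sigma_l^{-1}P$ are nonzero, so $\Sigma_l^{-1}P=\Gamma_l\Gamma_l'$, with $\Gamma_l$ unit lower triangular and $\Gamma_l'$ invertible and upper triangular. As the $g_a$ decrease, left multiplication by an invertible upper triangular matrix maps $\cF$ onto itself. Put $\Theta=\diag(\epsilon,\epsilon^2,\dots,\epsilon^p)$ and $D_l=\Sigma_l\Theta\Sigma_l^{-1}$. Then
$$
D_lP\cF=\Sigma_l(\Theta\Gamma_l\Theta^{-1})\cF,
$$
and $\Theta\Gamma_l\Theta^{-1}\to I$ as $\epsilon\to0$. Since spanning is an open condition, Equation \ref{eq:perm} gives Equation \ref{eq:fill} for small $\epsilon>0$.
\end{proof}

So far everything has been infinitesimal. Equation \ref{eq:conj} allows us to pass to shears of any size without adding stages. Say that a continuous matrix-valued map on a compact set has {\it cost at most $k$} if it is a uniform limit of continuous maps with values in $\cP_k$. The cost of a pointwise product is at most the sum of the costs of its factors.

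\begin{lem}
\label{lem:shear}
Let $K,q,s$ be positive integers with
$$
Kd\le s<n,\qquad qKh\ge(s+Kd)n,
$$
and let $|B|=s$. Every continuous family of $B$-shears on a compact set has cost at most $(K+2)q$.
\end{lem}

\begin{proof}
Use the notation of Lemma \ref{lem:first}, and identify $\R^F$ with the space $\cF$ of Lemma \ref{lem:pack} for $g_a=Kf_a$, $a\le p$. The $B^c\times B$ blocks of the matrices $UZU^{-1}$, $Z\in\R^F$, form the space $P\cF Q$, where
$$
P=U_{B^c,\{1,\dots,p\}},\qquad Q=(U^{-1})_{\{p+1,\dots,n\},B}
$$
are totally nonsingular. The average of the $p$ largest row sizes of $H$ is at least $h/n$, so Lemma \ref{lem:pack} applies. Let $\Lambda_l$ be the diagonal matrix that equals $D_l$ on $B^c$ and $(D_l')^{-1}$ on $B$. By Equation \ref{eq:fill}, the map
$$
(Z_1,\dots,Z_q)\mapsto\Big(\sum_{l=1}^q\Lambda_lUZ_lU^{-1}\Lambda_l^{-1}\Big)\Big|_{B^c\times B}
$$
is onto $\R^{B^c\times B}$. For large $\tau$, it remains onto when $UZ_lU^{-1}$ is replaced by $L_\tau(Z_l)$. Thus the $(K+2)q$-attainable space $\sum_l\Lambda_l\cW_\tau\Lambda_l^{-1}$ projects onto $\R^{B^c\times B}$. Composing its defining map with a linear right inverse, we obtain a smooth map
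$$
\Psi:\R^{B^c\times B}\to\cP_{(K+2)q}
$$
with $\Psi(0)=I$ and $(\Psi'(0)Z)|_{B^c\times B}=Z$.

Let $D_\epsilon$ be the diagonal matrix with entries $1/\epsilon$ on $B^c$ and $1$ on $B$. Conjugation by $D_\epsilon$ divides the $B^c\times B$ block by $\epsilon$, multiplies the $B\times B^c$ block by $\epsilon$, and fixes the two diagonal blocks. Since $\Psi(\epsilon Z)=I+\epsilon\Psi'(0)Z+O(\epsilon^2)$, it follows that
$$
D_\epsilon\Psi(\epsilon Z)D_\epsilon^{-1}=I+Z+O(\epsilon),
$$
uniformly for bounded $Z$. The left side is continuous in $Z$ and lies in $\cP_{(K+2)q}$ by Equation \ref{eq:conj}.
\end{proof}

It remains to break the target into shears. For this we recall the real case of a theorem on prescribed eigenvalues.

\begin{thm}[Sourour \cite{Sourour}]
\label{thm:sourour}
Let $R\in\R^{s\times s}$ be invertible and not a scalar matrix, and let $\beta_1,\dots,\beta_s,\gamma_1,\dots,\gamma_s$ be real numbers whose product is $\det R$. Then $R$ is the product of two real matrices whose eigenvalues are the $\beta_j$ and the $\gamma_j$, respectively.
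\end{thm}

The following factorization uses one preliminary shear to normalize the pivots of an elimination. This device comes from reversible integer transforms \cite{HS}.

\begin{lem}
\label{lem:factor}
Let $3\le N\le n$ and $T\in\GL$. On some closed ball about $T$, every matrix $Y$ is a product, in a fixed order, of four elements of $\cP_1$ and $N+19$ shears. Each factor depends continuously on $Y$, and each shear is a $B$-shear for a set $B$ that is independent of $Y$ and has size $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$.
\end{lem}

\begin{proof}
Take any $A=U\diag(\lambda)U^{-1}$ from Lemma \ref{lem:eig}, and write $\lambda_\gamma=\sum_{a\in\gamma}\lambda_a$. By the Cauchy--Binet formula,
$$
\det(e^{tA}T)_{\alpha,\beta}=\sum_{\gamma}e^{t\lambda_\gamma}\det U_{\alpha,\gamma}\det(U^{-1}T)_{\gamma,\beta},
$$
where $|\gamma|=|\alpha|=|\beta|$. The exponents are distinct, and some coefficient is nonzero because $U^{-1}T$ is invertible. We may thus fix a large $t$ for which $e^{tA}T$ is totally nonsingular. For $Y$ near $T$, the matrix $M=e^{tA}Y$ is totally nonsingular and has positive determinant.

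Partition $V$ into consecutive blocks $B_1,\dots,B_N$ of the two permitted sizes, with $|B_N|=s=\lceil n/N\rceil$. We add multiples of block row $N$ to block rows $1,\dots,N-1$, in turn, so that the first $N-1$ block pivots become identity matrices. Suppose that this has been done for the blocks in $J=B_1\cup\dots\cup B_{j-1}$, where $j<N$, and call the result $M'$. For $i\in\{j,N\}$, put
$$
C_i=M'_{B_i,B_j}-M'_{B_i,J}(M'_{J,J})^{-1}M'_{J,B_j},
$$
so that $C_j$ is the $j$th pivot. The submatrix of $M'$ with rows $J\cup B_N$ and columns $J\cup B_j$ is obtained from the same submatrix of $M$ by invertible row operations. It has full column rank, since $|B_N|\ge|B_j|$, and hence so does $C_N$. Adding
$$
(I-C_j)(C_N^{\top}C_N)^{-1}C_N^{\top}
$$
times block row $N$ to block row $j$ turns the $j$th pivot into $I$ and preserves the earlier pivots.

Together, these additions amount to left multiplication by a single $B_N$-shear $S_0$. Now perform block Gauss--Jordan elimination on $S_0M$. Its $j$th step uses block row $j$ to clear the rest of block column $j$, and is left multiplication by a $B_j$-shear $S_j$. The result is
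\begin{equation}
S_N\cdots S_1S_0\,e^{tA}Y=\diag(I,R(Y)),
\label{eq:gj}
\end{equation}
where $R(Y)$ is $s\times s$ and has positive determinant. All these matrices are continuous in $Y$.

Next, $R(T)=R_1R_2R_3$, where each $R_i$ has distinct positive eigenvalues. This is trivial for $s=1$. For $s\ge2$, choose such an $R_1$ that is not a multiple of $R(T)$, and apply Theorem \ref{thm:sourour} to $R_1^{-1}R(T)$. For $Y$ near $T$, keep $R_1,R_2$ fixed and put $R_3=R_2^{-1}R_1^{-1}R(Y)$. Since the eigenvalues are simple, we can write $R_i=P_iD_iP_i^{-1}$ on a small ball, with $P_i$ real, $D_i$ positive diagonal, and both continuous in $Y$.

As $n\ge N\ge3$, we have $2s\le n$, so there is a set $B'$ of size $s$ disjoint from $B_N$. On the coordinates $(B',B_N)$, Whitehead's identity
$$
\begin{bmatrix}0&-P^{-1}\\P&0\end{bmatrix}
=\begin{bmatrix}I&-P^{-1}\\0&I\end{bmatrix}
\begin{bmatrix}I&0\\P&I\end{bmatrix}
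\begin{bmatrix}I&-P^{-1}\\0&I\end{bmatrix}
$$
expresses the left side, $w(P)$, as a product of three shears. Moreover,
$$
w(P_i)\diag(D_i,I)\,w(P_i)^{-1}=\diag(I,R_i).
$$
Extend these matrices by the identity on the other coordinates. Positive diagonal matrices belong to $\cP_1$, so the right side of Equation \ref{eq:gj} is a product of $18$ shears and three elements of $\cP_1$. Solving that equation for $Y$ adds $N+1$ shears and the factor $e^{-tA}$.
\end{proof}

The last two lemmas combine into a bound with two free parameters.

\begin{thm}
\label{thm:param}
Let $H\subset E$ have $h\ge1$ elements and width at most $d$, and let $N\ge3$ and $K\ge1$ be integers with $NKd\le n$. Then
$$
\kappa(G)\le(N+19)(K+2)q+4,
$$
where
$$
q=\left\lceil\frac{(\lceil n/N\rceil+Kd)\,n}{Kh}\right\rceil.
$$
\end{thm}

\begin{proof}
Let $k=(N+19)(K+2)q+4$ and $T\in\GL$. Let $\mathcal{B}$ be the ball of Lemma \ref{lem:factor}, with radius $r>0$. Since $Kd\le\lfloor n/N\rfloor$, Lemma \ref{lem:shear} applies to every shear in the factorization. The map $Y\mapsto Y$ on $\mathcal{B}$ therefore has cost at most $k$. In particular, there is a continuous $\varphi:\mathcal{B}\to\cP_k$ with $\|\varphi(Y)-Y\|\le r$ on $\mathcal{B}$. The map
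$$
Y\mapsto T+Y-\varphi(Y)
$$
sends $\mathcal{B}$ into itself, and by Brouwer's theorem it has a fixed point $Y_*$. Then $T=\varphi(Y_*)\in\cP_k$.
\end{proof}

Only the choice of $H$, $N$, and $K$ is left.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The determinant condition is necessary because $\cP_k\subset\GL$, and the lower bound is Lemma \ref{lem:lower}.

For (a), suppose first that $n\le2$. Then $G$ is complete, and the polar decomposition gives $\kappa(G)\le2$. For $n\ge3$, put $d=\lfloor n/3\rfloor$, and form $H$ by trimming each row of $E$ that has more than $d$ elements down to $d$ elements. Every row retains at least the fraction $d/n$ of its elements, so $h\ge md/n$. Take $N=3$ and $K=1$. As $\lceil n/3\rceil\le2d$, we have $q\le3n^2/m+1$, and Theorem \ref{thm:param} yields
$$
\kappa(G)\le198\,n^2/m+70\le270\,n^2/m .
$$

For (b) and (c), let $H\subset E$ be any nonempty pattern of width $d\le n/27$. Put $u=\lfloor(n/d)^{1/3}\rfloor\ge3$ and $\rho=n^2/h$, so that $\rho\ge n/d\ge u^3$. With $N=K=u$,
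$$
q\le\frac{\rho}{u^2}\Big(1+\frac un+\frac{u^2d}{n}+\frac{u^2}{\rho}\Big)\le\frac{\rho}{u^2}\Big(1+\frac3u\Big).
$$
Theorem \ref{thm:param} now gives
\begin{align*}
\frac{\kappa(G)}{\rho}&\le\Big(1+\frac{19}u\Big)\Big(1+\frac2u\Big)\Big(1+\frac3u\Big)+\frac4{u^3}\\
&=1+\frac{24}{u}+\frac{101}{u^2}+\frac{118}{u^3}\le1+\frac{71}u.
\end{align*}
Since $u\ge\frac34(n/d)^{1/3}$, we conclude that
\begin{equation}
\kappa(G)\le\Big(1+95\Big(\frac dn\Big)^{1/3}\Big)\frac{n^2}{h}.
\label{eq:sub}
\end{equation}
Part (b) is the case $H=E$.

For (c), let $E_1$ consist of the rows of $E$ with at most $\sqrt m$ elements, and let $E_2=E\setminus E_1$. The pattern $E_2$ occupies at most $\sqrt m$ rows. Thus $E_1$ and the transpose of $E_2$ both have width at most $\sqrt m\le n/27$, and one of them has at least $m/2$ elements. Reversing all edges of $G$ replaces $\cP_k$ by its transpose and leaves $\kappa(G)$ unchanged. Equation \ref{eq:sub}, applied to $G$ or to its reversal, proves (c).
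\end{proof}

Average consensus, which is the singular map $\frac1n\mathbf{1}\mathbf{1}^{\top}$ for $n\ge2$, cannot be computed exactly \cite{CE}. However, adding $\epsilon I$ with $\epsilon>0$ makes its determinant positive. The bounds of Theorem \ref{thm:main} therefore apply to approximate consensus, and they do not depend on the accuracy.

\section{Examples}
\label{sec:ex}
We illustrate the theorem on sparse networks and on a dense network with a bottleneck, and then examine its hypotheses.

\subsection{Paths, Cycles, and Grids}
Lemma \ref{lem:lower} and Theorem \ref{thm:main}(b) give the following values, where every node has a self-loop.
\begin{center}
\begin{tabular}{lll}
Network & $m$ & $\kappa(G)$\\ \hline
directed cycle & $2n$ & $n/2+O(n^{2/3})$\\
undirected path & $3n-2$ & $n/3+O(n^{2/3})$\\
square grid & $5n-4\sqrt n$ & $n/5+O(n^{2/3})$\\
hypercube & $n(1+\log_2n)$ & $(1+o(1))\,n/\log_2n$
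\end{tabular}
\end{center}
For instance, every real matrix of positive determinant is a product of $n/3+O(n^{2/3})$ exponentials of real tridiagonal matrices, and the coefficient $1/3$ is optimal. In each case the entire schedule consists of $(1+o(1))\,n^2$ weights, asymptotically as many as $T$ has entries.

\subsection{Exchanging Values Across a Bottleneck}
Join two cliques of $n/3$ nodes each by an undirected path through the remaining $n/3$ nodes, and include all self-loops. A discrete-time local iteration needs more than $n/3$ steps to carry one value from one clique to the other. Here $m\ge2n^2/9$, so Theorem \ref{thm:main}(a) gives $\kappa(G)\le1215$ for all such $n$. In particular, every even permutation of the node values can be carried out in a number of stages that is independent of $n$.

\subsection{Networks with Missing Self-Loops}
Strong connectivity is necessary, since without it some entry vanishes in every computable matrix. The self-loops play a less obvious role. One of them suffices for controllability \cite{Wang}, but not for Theorem \ref{thm:main}.

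Take a clique on $n/2$ nodes with self-loops, and attach $n/2$ leaves without self-loops to one of its nodes. For $A\in\cS$, the rows of $A$ indexed by the leaves have rank at most one. The same holds for $e^A-I$, which is $A$ times a matrix. The identity
$$
M_1\cdots M_k-I=\sum_{j=1}^k(M_j-I)M_{j+1}\cdots M_k
$$
shows that the leaf rows of $T-I$ have rank at most $k$ when $T\in\cP_k$. Hence $T=2I$ needs at least $n/2$ stages, although $n^2/m\le4$.

\section{Conclusions}
On a strongly connected network with all self-loops, the number of constant local rules needed to compute every transformation of positive determinant is of order $n^2/m$, with absolute constants. It is asymptotic to $n^2/m$ when the maximum degree is $o(n)$.

Two matters remain open. For sparse networks dominated by hubs, such as the star, our bounds differ by a factor of $2+o(1)$. Also, the proof establishes existence only: it gives neither a bound on the size of the weights nor an efficient method for finding them.

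\end{document}
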